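# When Does Stochastic Gradient Descent Either Converge or Diverge? A Sharp Threshold for Polynomial Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Gradient Descent (SGD) is routinely applied to problems whose gradients, noise and sublevel sets are all unbounded. It has been asserted that, even then, the iterates either diverge to infinity or converge to a stationary point with probability one. We determine when this dichotomy is true for polynomial losses. Consider nonnegative losses of even degree $d\ge6$ and learning rates $ck^{-\beta}$ with $1/2<\beta\le1$. If $\beta>1-2/d$, the dichotomy holds in every dimension, for every $c$, and for every noise model whose coefficients have finite moments. No coercivity, homogeneity or boundedness is needed. If $\beta<1-2/d$, the dichotomy is false. We construct a problem with four samples on which, with probability tending to one as $c\to0$, the iterates are unbounded and yet return to a fixed ball infinitely often.

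## 1 Introduction

Stochastic gradient descent is the standard method for the problem
$$\min_{\theta\in\mathbb R^p}F(\theta),\qquad F(\theta)=\mathbb E[f(\theta,X)].$$
For deep linear networks, linear recurrent networks and tensor factorizations with the square loss, $f(\cdot,X)$ is a polynomial. Its gradient is not globally Lipschitz, and $F$ need not attain its infimum. For such problems, a basic question is which long-run behaviors SGD can have at all. One hopes for only two: the iterates escape, or they settle at a stationary point.

Write $\dot F$ and $\dot f$ for gradients in $\theta$. The closest works are the following.

1. Patel and Zhang (2021, Theorem 2) state this dichotomy for every lower bounded objective with a locally Hölder gradient and locally bounded noise variance. Patel, Zhang and Tian (2022) announce it under a weaker moment condition. The proof in the first paper has a gap (see Section 3), and we show that its statement fails.
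2. Tadić (2015) and Dereich and Kassing (2021) prove that *bounded* runs converge on analytic objectives. Qiu, Ma and Milzarek (2024, Theorem 4.2) prove the full dichotomy under a Łojasiewicz inequality for $\beta>2/3$. They require a globally Lipschitz gradient and bounded variance, which excludes all polynomials of degree above two.
3. Patel and Berahas (2022) construct objectives with locally Lipschitz gradients on which gradient descent diverges badly. Wu (2026) allows the variance to grow quadratically by coupling descent with displacement, again for a globally Lipschitz gradient.
4. Lai and Song (2025) and Chzhen and Schechtman (2026) use stratifications to control subgradient sequences of tame functions on bounded sets.

### Contributions

For nonnegative polynomial losses of even degree $d\ge6$, we show that the critical exponent for the dichotomy is $1-2/d$.

1. Above this exponent, the dichotomy holds for every learning rate constant $c$. Moreover, with probability tending to one as $c\to0$, the objective converges even if the iterates diverge. The result also covers networks with smooth activations. See Theorems 1 and 2 and Corollary 1.
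2. Below this exponent, a third behavior occurs: SGD can travel back and forth between a fixed ball and infinity forever. This happens for a finite sum, under the Robbins–Monro conditions, and decreasing $c$ does not prevent it. See Theorem 3.

### Organization

Section 2 specifies the procedure. Section 3 treats the range in which the dichotomy holds, and Section 4 the range in which it fails. Section 5 discusses limitations. The detailed arguments are in the appendices.

## 2 Stochastic Gradient Descent

Given $\theta_1\in\mathbb R^p$ and independent copies $X_2,X_3,\dots$ of $X$, let
$$\theta_{k+1}=\theta_k-\gamma_k\dot f(\theta_k,X_{k+1}).$$
The following is required throughout.

**Property 1.** $\gamma_k=ck^{-\beta}$ with $c>0$ and $\beta\in(1/2,1]$.

Let $t_k=\sum_{i<k}\gamma_i$, $\xi_k=\dot f(\theta_k,X_{k+1})-\dot F(\theta_k)$ and $\mathcal F_k=\sigma(X_2,\dots,X_k)$. We study the disjoint events
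$$\mathcal A_1=\{\|\theta_k\|\to\infty\},\qquad \mathcal A_2=\{\theta_k\text{ converges to a zero of }\dot F\},$$
$$\mathcal A_3=\{\liminf\|\theta_k\|<\infty=\limsup\|\theta_k\|\}.$$

Let $\mathcal P_d$ be the class of problems, in any dimension, in which $f(\cdot,X)$ is a nonnegative polynomial of degree at most $d$ whose coefficients have finite moments of all orders.

## 3 A Capture Theorem and the Dichotomy

Our first assumption excludes objectives that oscillate infinitely often. "Definable" refers to a fixed o-minimal structure on the real field (van den Dries, 1998). Polynomials are definable. So are functions built from polynomials, $\exp$ and $\log$, in the structure of Wilkie (1996).

**Assumption 1.** $F$ is nonnegative, real analytic and definable.

**Assumption 2.** $\mathbb E[\dot f(\theta,X)]=\dot F(\theta)$ for all $\theta$.

**Assumption 3.** There is $m\ge0$ such that, for every $r\ge2$, some $C_r$ and all $\theta$,
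$$\mathbb E\|\dot f(\theta,X)\|^r\le C_r\big[(1+\|\theta\|^2)^m(1+F(\theta))\big]^{r/2}.$$

The first result says that a late visit to a ball captures the objective values, although the iterates may still leave the ball. Let $\mathcal C$ be the event that $F(\theta_k)$ has a finite limit and $\sup_k\|\theta_k\|^2/(1+t_k)<\infty$.

**Theorem 1 (Capture).** *Suppose Assumptions 1–3 hold and $2\epsilon:=\beta-m(1-\beta)>0$. For each $R$ there is a constant $C$, independent of $c$ and $k$, such that*
$$\mathbb P[\mathcal C\mid\mathcal F_k]\ge1-Cc(1+c)^mk^{-\epsilon/2}\quad\text{on }\{\|\theta_k\|\le R\}.$$
*In particular, $\mathbb P[\mathcal C]\to1$ as $c\to0$.*

The proof is in Appendix B.1. It rests on a descent inequality over long windows in which no Hessian bound appears (Lemma 1).

**Theorem 2.** *Suppose Assumptions 1–3 hold and $\beta>\max\{2/3,\ m/(m+1)\}$. Then $\mathbb P[\mathcal A_1]+\mathbb P[\mathcal A_2]=1$ for every $c$ and $\theta_1$.*

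*Proof.* Outside $\mathcal A_1$, some ball of integer radius is visited infinitely often. Along these visits, $\mathbb P[\mathcal C\mid\mathcal F_k]\to1$ by Theorem 1. By Lévy's zero–one law, $\mathcal C$ holds almost surely outside $\mathcal A_1$. Lemma 4 in Appendix B.2 then gives $\mathcal A_2$. ∎

**Corollary 1.** *Let $d\ge6$ be even and $\beta>1-2/d$. The conclusions of Theorems 1 and 2 hold for every problem in $\mathcal P_d$.*

*Proof.* Assumptions 1 and 2 are immediate. Let $K$ be one plus the norm of the coefficients of $f$, and let $L=CK(1+\|\theta\|)^{d-2}$. For suitable $C$, we have $\|\dot f(\theta,X)\|\le L(1+\|\theta\|)$, and $L$ bounds the Hessian within distance $1+\|\theta\|$ of $\theta$. Evaluating $f\ge0$ at $\theta-\dot f/L$ gives $\|\dot f\|^2\le2Lf$.

The variables $f(\theta,X)$ lie in the finite-dimensional span of the coefficients, where all $L^r$ norms are equivalent. Hence $\|f(\theta,X)\|_{L^r}\le C_rF(\theta)$. By Cauchy–Schwarz, Assumption 3 holds with $m=d/2-1$. Finally, $m/(m+1)=1-2/d\ge2/3$. ∎

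**Remark.** Consider a feed-forward network with $D\ge3$ layers and sigmoid, tanh or softplus activations, trained on finitely many examples with the square or cross-entropy loss. The gradient of its output is $O((1+\|\theta\|)^{D-1})$, so Assumptions 1–3 hold with $m=D-1$. The dichotomy therefore holds for $\beta>1-1/D$.

**Remark.** The capture theorem of Patel and Zhang (2021, Theorem 1) states that the iterates exit any fixed ball only finitely often. Its proof excludes exits that overshoot by a fixed margin, but not exits whose overshoot tends to zero. For $f(\theta,X)=(\theta-X)^2/2$, with $X$ a uniform sign and $\gamma_k=1/k$, the iterates are averages of signs and exit $[0,2]$ infinitely often. We do not use that theorem.

## 4 Oscillation Below the Critical Exponent

We now show that the exponent in Corollary 1 cannot be lowered.

**Theorem 3.** *Let $d\ge6$ be even and $1/2<\beta<1-2/d$. There are a problem in $\mathcal P_d$, with $X$ taking four values, and an initial point $\theta_1$, neither depending on $c$, such that $\mathbb P[\mathcal A_3]\to1$ as $c\to0$.*

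The parameter is $\theta=(x,h_1,\dots,h_M,w,z)$ and the sample is $X=(\omega,\sigma)$. Here $\sigma$ is a uniform sign. Independently, $\omega$ equals a large number $W$ with a small probability $\rho$, and equals $1$ otherwise. The loss is
$$f=R(x,h)+\varepsilon\,U\!\left(\frac{h_J^2}{\varepsilon},w\right)+\frac\omega2\big(1+(x-w)^{2m}\big)z^2+\sigma z+\text{const},\tag{1}$$
where
$$R=\frac12\sum_{j=1}^Mr_j^2,\qquad r_j=x(h_{j+1}-h_1h_j)\ \ (j<M),\qquad r_M=xh_M-1,$$
$$U(B,w)=\frac{w^4}4-\frac{w^2}2+\frac w4+\frac{B^2(w^2-1)}2+\frac{B^3}3+\mu B\Big(\frac12-w\Big).$$
The constants are chosen in Appendix C, with $2\le m\le d/2-1$. The degree is $2m+2\le d$. Since $U$ is bounded below for $B\ge0$, the additive constant can be chosen so that $f\ge0$.

The mechanism is as follows. The term $R$ creates an unbounded valley on which $h_j\approx x^{-j/M}$. The coordinate $w$ is a switch with two wells. In the lower well the valley slopes outward, and in the upper well it slopes inward. When $x$ reaches order $\gamma_k^{-1/(2m)}$, a run of samples with $\omega=W$ produces a spike in $z$. The spike is large enough to throw the switch, but too small to cause a blow-up. The iterate then travels inward until the upper well disappears, and the cycle restarts.

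The spikes come from the multiplicative mechanism of Kesten (1973), studied for SGD by Gürbüzbalaban, Şimşekli and Zhu (2021) and by Gess and Heydecker (2026). That a spike pushes the iterate toward lower curvature is the catapult effect of Lewkowycz et al. (2020).

*Proof of Theorem 3.* The lemmas are in Appendix C. Lemma 7 bounds the spikes from above, and Lemma 8 shows that they throw the switch in time. Both hold on events whose probabilities tend to one. On these events, Lemma 9 keeps the iterates in the valley forever. Lemmas 10 and 11 then give $\liminf\|\theta_k\|<\infty$ and $\limsup\|\theta_k\|=\infty$. ∎

**Remark.** Problem (1) and the learning rates satisfy all hypotheses of Patel and Zhang (2021, Theorem 2) with Hölder exponent one. Theorem 3 therefore disproves the first assertion of that theorem.

## 5 Conclusion

For polynomial losses, whether SGD must either converge or diverge depends on the degree and on the decay of the learning rate. The Robbins–Monro conditions do not suffice. Among the schedules in Property 1, only $c/k$ guarantees the dichotomy for every degree.

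### Limitations

We do not decide the endpoint $\beta=1-2/d$, or the case of quartic losses with $\beta\le2/3$. Our learning rates are scalar, and the positive results use moments of all orders. The oscillating problem is designed for the purpose, and its dimension depends on $\beta$.

### Future Work

It is natural to ask whether oscillation occurs for a standard architecture, and how the threshold changes for heavy-tailed data or matrix-valued learning rates.

## A Technical Lemmas

Auxiliary notation is local to each appendix. This one proves a deterministic inequality.

**Lemma 1.** *Let $F$ be $C^1$ and definable, and let $\delta>0$. There is a constant $C$ with the following property. Let $\gamma,\tau>0$, let $\gamma_k\in[\gamma/2,\gamma]$ be arbitrary, and let $\theta_{k+1}=\theta_k-\gamma_k(\dot F(\theta_k)+\xi_k)$. Suppose that, for $0\le j<k\le n$,*
$$\gamma\|\dot F(\theta_j)\|^2\le\tau,\qquad|F(\theta_{j+1})-F(\theta_j)|\le\tau,\qquad\Big\|\sum_{i=j}^{k-1}\gamma_i\xi_i\Big\|^2\le\tau\gamma(k-j).$$
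*Then*
$$F(\theta_n)-F(\theta_0)+\frac{\|\theta_n-\theta_0\|^2}{4\sum_{k<n}\gamma_k}\le C\tau n^\delta.$$

We use three standard facts (van den Dries, 1998).

- Sets described by first-order formulas in definable sets are definable.
- A definable family of nonempty sets has a definable selection.
- In a definable family, subsets of $\mathbb R$ have boundedly many components. Functions of one variable are piecewise $C^1$ and monotone, with boundedly many pieces. In particular, $\int|g'|\le C\sup|g|$ uniformly over the family.

Replace $F$ by $F(\sqrt{\gamma\tau}\,\cdot)/\tau$ and $\gamma_k$ by $\gamma_k/\gamma$, and let $x_k=\theta_k/\sqrt{\gamma\tau}$. This reduces the problem to $\gamma=\tau=1$. The rescaled functions form one definable family, so all constants below are uniform. Steps now have length at most $2$, so we may assume that $n$ is large.

A *window* is an integer interval $I=[j,k]$ with $j<k$. It has $\#I=k-j$ steps and duration $|I|=\sum_{i=j}^{k-1}\gamma_i$. With $\Delta$ denoting increments over $I$, put
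$$u_I=\frac{\Delta x}{|I|},\qquad v_I=\frac1{|I|}\sum_{i=j}^{k-1}\gamma_i\dot F(x_i),\qquad e(I)=\frac{\|\Delta x\|^2}{|I|}.$$
The noise hypothesis gives
$$\|u_I+v_I\|^2\le2/|I|.\tag{2}$$
For $E\ge1$, a window is *$E$-quiet* if all its subwindows satisfy $|\Delta F|\le E$ and $e\le E$. Fix $\epsilon=1/100$.

The next lemma gives a chain rule for averaged gradients. Its proof uses an approximate form of the conservative fields of Bolte and Pauwels (2021).

**Lemma 2.** *Let $\eta>0$ and let $n$ be large. For every $E\ge1$, the pairs $(t,J)$ with $t\in J$ and $J$ an $E$-quiet window can be given at most $n^\eta$ colors so that the following holds. If $(t,J)$ and $(t',J')$ have the same color, then*
$$|F(x_{t'})-F(x_t)-v_J\cdot(x_{t'}-x_t)|\le\epsilon\|v_J\|\,\|x_{t'}-x_t\|+n^\eta E.$$

*Proof.* Fix an integer $L>2p/\eta$ and let $q=\lceil n^{1/L}\rceil$. Let $\mathbb B_\ell$ be the closed ball of radius $4\sqrt{Eq^{-\ell}}$ about $0$. Define $\mathcal G_{-1}(x)=\{\dot F(x)\}\cap\mathbb B_{-1}$ and, for $0\le\ell\le L$,
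$$\mathcal G_\ell(x)=\mathbb B_\ell\cap\operatorname{conv}\bigcup\Big\{\mathcal G_{\ell-1}(y):\|y-x\|^2\le Eq^{\ell+1},\ |F(y)-F(x)|\le E\Big\}.$$
By Carathéodory's theorem, these sets are definable jointly in $x,E,q,\gamma,\tau$.

Say that $J$ has level $\ell$ if $q^\ell\le\#J<q^{\ell+1}$. If such a $J$ is $E$-quiet, then $v_J\in\mathcal G_\ell(x_t)$ for all $t\in J$. Indeed, (2) gives $v_J\in\mathbb B_\ell$. Splitting $J$ into windows of level $\ell-1$, or into single steps if $\ell=0$, gives the convex combination by induction.

We claim that, for every definable family of curves $s\mapsto(x(s),v(s))$ with $v(s)\in\mathcal G_\ell(x(s))$,
$$\int|(F\circ x)'-v\cdot x'|\,ds\le CqE.\tag{3}$$
The curves need not be continuous. For $\ell=-1$ the integrand vanishes. For $\ell\ge0$, select definably a convex combination $v=\sum_{i=0}^p\lambda_iv_i$ with $v_i\in\mathcal G_{\ell-1}(y_i)$ as in the definition. The integrand is at most
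$$\sum_i\Big(|(F\circ y_i)'-v_i\cdot y_i'|+|(F\circ x-F\circ y_i)'|+\|v_i\|\,\|(x-y_i)'\|\Big).$$
The first terms are handled by induction. The others integrate to at most $CE$ and $C\sqrt{Eq^{1-\ell}}\sqrt{Eq^{\ell+1}}=CqE$. This proves (3).

For a cube $Q$, a vector $v_0$ and $\sigma>0$, consider
$$S=\{F(x)-v_0\cdot x:\ x\in Q,\ \|v-v_0\|\le\sigma\text{ for some }v\in\mathcal G_\ell(x)\}.$$
This set has at most $C$ components. Select $x(s),v(s)$ definably for $s\in S$, and differentiate $s=F(x(s))-v_0\cdot x(s)$. By (3), the measure of $S$ is at most $C(qE+\sigma\operatorname{diam}Q)$.

We now color $(t,J)$. Let $\nu$ be the least power of two that is at least $\max\{\|v_J\|,1/n\}$. Put $\sigma=\nu/q^2$, and let $v_0$ be a point of $(\sigma/\sqrt p)\mathbb Z^p$ nearest to $v_J$. Record the level of $J$, $\nu$ and $v_0$.

For each $0\le i\le L+1$, the half-open cubes of side $2q^i$ with corners in $q^i\mathbb Z^p$ form $2^p$ partitions of $\mathbb R^p$. In each partition, take the cube containing $x_t$. Record the rank, from left to right, of the component of its set $S$ that contains $F(x_t)-v_0\cdot x_t$. In total there are at most $Cq^{2p}\log n\le n^\eta$ colors.

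Take two pairs of the same color, and let $r=\|x_{t'}-x_t\|\le2n$. Choose the least $i$ with $r\le q^i$, so that $q^i\le1+qr$. The two points share a cube at that scale, so their values lie in the same component of $S$. The left side of the claim is therefore at most $C(qE+\sigma(1+qr))$. Since $\nu\le2\|v_J\|+2/n$, this is at most $CqE+C\|v_J\|r/q$. ∎

Assume $\delta<1$, and define
$$\lambda(I)=\frac12-\frac{\log(2|I|)}{4\log(2n)}\in\Big[\frac14,\frac12\Big],\qquad D(I)=\Delta F+\lambda(I)e(I),\qquad\mu(I)=\frac{D(I)}{|I|}.$$
Note that $D(I)\le10|I|$.

Consider windows $P_1,\dots,P_h$ with a common left endpoint. Write $u_i,v_i,\mu_i$ for their quantities, and let $r_i=\Delta F(P_i)/|P_i|$. They form a *chain* if $\mu_i>0$, $u_i\ne0$, and

- (a) $\|u_i+v_i\|\le\epsilon\|u_i\|$ for all $i$;
- (b) $|r_i-v_j\cdot u_i|\le\epsilon\|v_j\|\|u_i\|+\epsilon\min\{\mu_i,\mu_j\}$ for $i<j$.

We show that a failure of descent produces a long chain, and then that long chains do not exist. Choose $H$ so that among any $H$ unit vectors in $\mathbb R^p$, four are within $\epsilon$ of each other. Put $K=n^{\delta/(2H)}$ and $\Omega=n^{\eta(H+1)}$, where $\eta>0$ is so small that $\Omega^{H+2+1/\delta}\le K^\delta$.

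**Lemma 3.** *Let $n$ be large and $0\le h\le H$. If $D(I)\ge K^{2h}|I|^\delta$, then $I$ contains a chain of $h$ windows with all $\mu_i\ge\Omega^{-h}\mu(I)$.*

*Proof.* We use induction on $h$. A chain of size $0$ is any time in $I$.

For $h\ge1$, replace $I$ by a subwindow that maximizes $D(\cdot)/|\cdot|^\delta$. This does not decrease $\mu(I)$. Write $T=|I|$ and $D=D(I)$. Then $D\ge K^2/2$, $T\ge K^2/20$, and
$$D(J)\le D\,(|J|/T)^\delta\qquad(J\subset I).\tag{4}$$

*Selecting blocks.* Let
$$\Psi_k=F(x_k)+\lambda(I)\big(2u_I\cdot x_k-\|u_I\|^2t_k\big)-\frac{D}{2T}t_k.$$
It increases by $D/2$ over $I$. For $J\subset I$,
$$\Delta\Psi(J)+\frac D{2T}|J|\le\Delta F(J)+\lambda(I)e(J)=D(J)-(\lambda(J)-\lambda(I))e(J)\le D(J).\tag{5}$$

Cut $I$ into blocks with durations in $[T/(4K),T/K]$. Within a block, $\Psi$ rises by at most $DK^{-\delta}$. Let $N=\lfloor\Omega/4\rfloor$. For $1\le a\le N$, let $J_a$ be the first block at whose end $\Psi$ has gained at least $aD/(2N)$ since the start of $I$. Throughout $J_a$, the gain is within $DK^{-\delta}$ of that value. Hence, if $a<b$, $t\in J_a$ and $t'\in J_b$, then $t<t'$. By (5) and (4), the window $P=[t,t']$ satisfies
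$$D(P)\ge D/\Omega,\qquad|P|\ge T\Omega^{-1/\delta}.\tag{6}$$

*The selected blocks are quiet.* We have $\Delta\Psi(J_a)>0$ and $\lambda(J_a)-\lambda(I)\ge\delta/(16H)$. So (4) and (5) give $e(J_a)\le CDK^{-\delta}$, and then $\Delta F(J_a)\ge-CDK^{-\delta}$. Every subwindow of $J_a$ has $\Delta F\le DK^{-\delta}$. Subtracting the two complementary pieces shows that it also has $\Delta F\ge-CDK^{-\delta}$, and (4) then bounds its $e$. Thus $J_a$ is $E$-quiet with $E=CDK^{-\delta}$. By the choice of $\eta$,
$$n^\eta E\le\epsilon D\,\Omega^{-H-1/\delta}.\tag{7}$$

*Extending a chain.* By (5), $\mu(J_a)\ge\mu(I)/2$ and $D(J_a)\ge D/(8K)\ge K^{2h-2}|J_a|^\delta$. So $J_a$ contains a chain of size $h-1$, with left endpoint $t^a$ and all $\mu_i\ge\Omega^{-h}\mu(I)$. Using Lemma 2, color $(t^a,J_a)$ and the $h-1$ pairs formed by $t^a$ and the windows of this chain. Since $N>n^{\eta H}$, two indices $a<b$ receive the same list of colors.

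Place $P=[t^a,t^b]$ in front of the chain in $J_a$. By (6), $\mu(P)\ge\mu(I)/\Omega$. Dividing the inequality of Lemma 2 by $|P|$ and using (6) and (7) proves (b).

For (a), by (2) it suffices to show that $e(P)\ge2/\epsilon^2$. This is clear if $e(P)\ge D/\Omega$. Otherwise $\Delta F(P)\ge D/(2\Omega)$, and Lemma 2 applied to $J_a,J_b$ gives $2\|v_{J_a}\|\|\Delta x(P)\|\ge D/(4\Omega)$. Quietness and (2) give $\|v_{J_a}\|\le2\sqrt{DK/T}$. Hence $e(P)\ge D/(256K\Omega^2)\ge K/(512\Omega^2)$, which tends to infinity. ∎

*Proof of Lemma 1.* Suppose $D([0,n])\ge n^{2\delta}$. Lemma 3 gives a chain of size $H$. Keep four of its windows whose velocities have directions within $\epsilon$ of each other. Number them $1,\dots,4$ in order, and let $s_i=\|u_i\|$. By (a) and (b),
$$|r_i+s_is_j|\le4\epsilon s_is_j+\epsilon\min\{\mu_i,\mu_j\}\qquad(i<j).$$
For $i\le3$ this gives $r_i\le\epsilon\mu_i$. Since $\mu_i\le r_i+s_i^2/2$, we get $\mu_i\le s_i^2$. Therefore $|r_i+s_is_j|\le5\epsilon s_is_j$ for $i<j\le3$.

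The pairs $(1,2)$ and $(1,3)$ give $s_3\ge0.9s_2$. The pair $(2,3)$ then gives $r_2\le-0.85s_2^2$. So $\mu_2<0$, a contradiction. As $\delta$ is arbitrary and $\lambda\ge1/4$, the lemma follows. ∎

## B Analysis Above the Critical Exponent

We use Burkholder's (1973) inequality in the following form. For martingale differences $\Delta_i$ in $\mathbb R^p$ and $r\ge2$,
$$\Big\|\max_k\Big\|\sum_{i\le k}\Delta_i\Big\|\Big\|_{L^r}^2\le C_r\sum_i\|\Delta_i\|_{L^r}^2.$$

### B.1 The Capture Theorem

*Proof of Theorem 1.* Condition on $\mathcal F_{k_0}$, with $\|\theta_{k_0}\|\le R$. Let $a=c(1+c)^mk_0^{-\epsilon/2}$. We may assume that $a$ is small, since otherwise the claim holds by enlarging $C$.

Let $V=1+F$, and let $V_0$ be its maximum on the ball of radius $R$. Let $\mathcal T$ be the first $k\ge k_0$ at which
$$V(\theta_k)>2V_0\quad\text{or}\quad\|\theta_k-\theta_{k_0}\|^2>8V_0t_k.$$

Consider a block $[N,2N]$ with $N=2^jk_0$. Put $\zeta=aN^{-\epsilon/2}$ and $\tau=\sqrt\zeta$. Since $t_k\le ck^{1-\beta}(1+\log k)$,
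$$\gamma_N(1+\|\varphi\|^2)^m\le C\zeta\qquad\text{if }N\le k<\min\{2N,\mathcal T\}\text{ and }\|\varphi-\theta_k\|\le1.\tag{8}$$
By Assumption 3 and the inequalities of Burkholder and Markov, for $N\le i<k\le2N$,
$$\mathbb P\Big[\Big\|\sum_{l=i}^{k-1}\gamma_l\xi_l\mathbf 1_{l<\mathcal T}\Big\|^2>\tau\gamma_N(k-i)\Big]\le C_r\zeta^{r/4}.$$
Take $r=\max\{4,24/\epsilon\}$ and sum over all pairs and blocks. With probability at least $1-Ca$, none of these events occurs. Assume this from now on.

Before $\mathcal T$, (8) gives $\gamma_N\|\dot F(\theta_k)\|^2\le C\zeta\le\tau$. So each step has length at most $2\sqrt{\tau\gamma_N}\le1$. Along the step, $\|\nabla\sqrt V\|\le C\sqrt{\zeta/\gamma_N}$ by Assumption 3 and (8). Hence $F$ changes by at most $C\sqrt{\zeta\tau}\le\tau$.

Lemma 1, with $\delta=\epsilon/8$, therefore applies to every subwindow of the block that ends by time $\mathcal T$. Its error is at most $C\sqrt a\,N^{-\epsilon/8}$, and these errors sum over the blocks to less than $1$. Summing and using Cauchy–Schwarz, for every finite $k$ with $k_0<k\le\mathcal T$,
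$$V(\theta_k)+\frac{\|\theta_k-\theta_{k_0}\|^2}{4t_k}\le2V_0.$$
Thus $\mathcal T=\infty$. The same estimates give $\sup_{k\ge j}F(\theta_k)\le F(\theta_j)+o(1)$ as $j\to\infty$. Since $F\ge0$, the sequence $F(\theta_k)$ converges. ∎

### B.2 Asymptotic Behavior of the Iterates

The next proof localizes the time-window argument of Tadić (2015) and Qiu, Ma and Milzarek (2024).

**Lemma 4.** *Suppose Assumptions 1–3 hold and $\beta>2/3$. Then $\mathcal C\setminus\mathcal A_1\subset\mathcal A_2$ up to a null set.*

*Proof.* Since $\beta/2>1/3$, Burkholder's inequality and the Borel–Cantelli lemma give the following almost surely. For every integer $R$, all large $i$, and all $k>i$ with $t_k-t_i\le1$,
$$\Big\|\sum_{l=i}^{k-1}\gamma_l\xi_l\mathbf 1_{\|\theta_l\|\le R}\Big\|\le i^{-1/3}\le t_i^{-1-\eta}.$$
Here $\eta>0$ is a constant, which exists because $1-\beta<1/3$.

Fix such an outcome in $\mathcal C\setminus\mathcal A_1$. Let $\theta^*$ be an accumulation point, so that $F(\theta_k)\to F^*=F(\theta^*)$. By the inequality of Łojasiewicz (1963), $|F-F^*|^\vartheta\le C\|\dot F\|$ on some ball $B(\theta^*,2r)$, with $\vartheta<1$. We may increase $\vartheta$ so that $\vartheta\ge1/2$ and $\vartheta(1+2\eta)>1$. Let $L$ be a Lipschitz constant of $\dot F$ on this ball, and fix a small $T>0$.

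Start at a late time at which the iterate is within $r/2$ of $\theta^*$. Cut the future at times $k_j$, $j\ge j_0$, into windows with durations $T_j\in[T/2,T]$. Take $j_0=\lfloor t_{k_{j_0}}/T\rfloor$, so that $t_{k_j}\ge jT/2$. Put $g_j=\|\dot F(\theta_{k_j})\|$ and $\nu_j=(jT/2)^{-1-\eta}$.

Suppose $\theta_{k_j}\in B(\theta^*,r)$. By induction, the iterates of that window stay within $2(Tg_j+\nu_j)\le r$ of $\theta_{k_j}$. Their total increment differs from $-T_j\dot F(\theta_{k_j})$ by at most $2LT(Tg_j+\nu_j)+\nu_j$. For small $T$, it follows that
$$F(\theta_{k_{j+1}})\le F(\theta_{k_j})-Tg_j^2/4+C\nu_j^2.$$
Let $e_j=C\sum_{i\ge j}\nu_i^2$, $\Gamma_j=F(\theta_{k_j})-F^*+e_j$ and $\chi(s)=\operatorname{sgn}(s)|s|^{1-\vartheta}$. Then
$$\chi(\Gamma_j)-\chi(\Gamma_{j+1})\ge\frac{(1-\vartheta)Tg_j^2/4}{(|\Gamma_j|+Tg_j^2/4)^\vartheta}\ge\frac{g_j^2}{C(g_j+e_j^\vartheta)}\ge\frac{g_j-e_j^\vartheta}C.$$
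So, up to the first exit of $\theta_{k_j}$ from $B(\theta^*,r)$,
$$\sum_j(g_j+\nu_j)\le C\sup_{j\ge j_0}|\chi(\Gamma_j)|+\sum_{j\ge j_0}(e_j^\vartheta+\nu_j).$$
The right side tends to zero as the starting time grows. For a late enough start there is no exit, and the sum is finite. Hence $\theta_k$ converges and $g_j\to0$. ∎

## C Analysis Below the Critical Exponent

### C.1 Constants and One-Step Estimates

Let $m$ be the least integer with $\beta<m/(m+1)$. Then $2\le m\le d/2-1$ and
$$a_0:=2m/\beta-2m-2\in(0,2).$$
Let $\delta=a_0/100$. Choose integers $1\le J<M$, with $M$ odd, such that $a:=2J/M\in(a_0-\delta/2,a_0)$. Define $q\in(1,2)$ by
$$(2m+\tfrac12)q=2m+2+a-\delta/2.$$
Put $\rho=W^{-q}/100$, where $W\ge200$ is so large that
$$(2m+\tfrac12)\frac{\log(1/\rho)}{\log(W/20)}\le2m+2+a-\delta/3.\tag{9}$$

We then fix small constants $\mu$, $\eta$ and $\varepsilon$, in this order, and finally take $c$ small. The symbols $C$, $O(\cdot)$, $\lesssim$ and $\asymp$ hide constants that are independent of $\eta,\varepsilon,c$. The symbol $o(1)$ denotes a quantity that is uniformly small when $\varepsilon$ is small and $c\le c_0(\varepsilon)$.

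Put $\bar x(B)=(B\varepsilon)^{-1/a}$ and $L_k=\gamma_k^{-1/(2m)}$. Then $L_1\to\infty$ as $c\to0$, and
$$t_k\asymp k\gamma_k=c^{1/\beta}L_k^{2+a_0}\qquad(k\ge2).\tag{10}$$
The initial point is $x=\bar x(2)$, $h_j=x^{-j/M}$, $w=-1$, $z=0$. Let $\mathcal T$ be the first time $k$ at which one of the following fails:

- (S1) $x\ge\bar x(4)$;
- (S2) $R\le\eta$;
- (S3) $-2\le w\le x^{3\delta}$ and $|z|\le x^{2/3}$;
- (S4) $\gamma_kx^{2m}\le1/2$.

Write $b=h_J$, $B=b^2/\varepsilon$, $H=1+(x-w)^{2m}$, $s=\gamma H$, and
$$\psi=\partial_BU=B(B+w^2-1)+\mu(\tfrac12-w),\qquad\Phi=\partial_wU=w^3-w+\tfrac14+B^2w-\mu B.$$
Let $y=(x,h)$, let $e_x,e_b$ be the coordinate vectors of $x$ and $b$, and let a prime denote the next iterate. One step of SGD is
$$y'=y-\gamma(\nabla R+2b\psi e_b)-\pi e_x,\qquad w'=w-\gamma\varepsilon\Phi+\pi,\qquad z'=(1-\omega s)z-\gamma\sigma,$$
where $\pi=m\gamma\omega(x-w)^{2m-1}z^2$. We call $\pi$ the *push*. It is nonnegative before $\mathcal T$.

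**Lemma 5.** *For small $\mu$ and $0\le B\le5$, the following hold.*

1. *$\Phi\ge1/40$ for $w\ge0.88$, and $\Phi\le-1$ for $w\le-3/2$.*
2. *If $B\le0.1$, then $\Phi\ge1/40$ on $[0,0.2]$ and $\Phi\le-1/40$ on $[0.4,0.7]$.*
3. *$\psi\ge1/2$ if $B\ge3/2$ and $|w|\le2$. Also $\psi\le-1/100$ if $0.02\le B\le0.1$ and $0.1\le w\le0.45$.*
4. *If $\psi=\Phi=0$, then $0.2<w<0.3$ and $\mu/6\le B\le\mu/2$.*

*Proof.* Parts 1–3 are direct evaluations. For part 4, let $\mu\to0$. Limits of solutions satisfy $B=0$ or $B=1-w^2$. In the second case $\Phi=\frac14-w^3(1-w^2)>0$, which is impossible. So $B\to0$, and $w$ approaches a root of $w^3-w+\frac14$. These roots lie in $(-1.2,-1.1)$, $(0.2,0.3)$ and $(0.8,0.9)$. Near the first $\psi>0$, and near the third $\psi<0$. Near the second, $\psi=0$ gives $B=\mu(\frac12-w)/(1-w^2-B)$. ∎

We next describe a step taken before $\mathcal T$. The recursion $h_{j+1}=h_1h_j+r_j/x$ and the identity $h_M=(1+r_M)/x$ force $|h_1|<1$. Hence $h_j=h_1^j+O(\sqrt\eta/x)$. As $M$ is odd,
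$$h_j=x^{-j/M}(1+O(\sqrt\eta)),\qquad0.9x^{-a}\le b^2\le1.1x^{-a},\qquad B\le5.\tag{11}$$
Also $|\partial_xR|\le1$, $|\psi|\lesssim x^{6\delta}$, $|\Phi|\lesssim x^{9\delta}$, $\gamma\le s\le0.6$ and $\pi\lesssim sz^2/x\le sx^{1/3}$. It follows that
$$x'\le x+\gamma,\qquad x'/x=1+o(1)s,\qquad H'/H=1+o(1)s,\qquad\gamma|\Phi|=o(1).\tag{12}$$

Measure the spikes by $Z=(|z|-2/H)_+$ and $Y=Z/\sqrt x$. Since $z^2\le2xY^2+8/H^2$, we can split the push as
$$\pi=\pi^0+P,\qquad0\le\pi^0\lesssim\gamma x^{-2m-1}=o(1)\varepsilon\gamma,\qquad0\le P\lesssim sY^2.\tag{13}$$
By (11) and (S3), there is $x_+$, depending on $\varepsilon$ but not on $c$, such that
$$x\ge x_+\quad\Longrightarrow\quad B<\mu/10\ \text{ and }\ |\psi-\mu(\tfrac12-w)|\le\mu/40.\tag{14}$$

The next lemma says that the sign of $\psi$ sets the direction of travel along the valley.

**Lemma 6.** *There are functions $Q^+,Q^-$ of the state, both within $1$ of $Mx^2/2$ up to and including time $\mathcal T$, such that every step taken before $\mathcal T$ satisfies*
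$$R'\le(1-\gamma)R+o(1)\gamma+CP/x,\tag{15}$$
$$\Delta Q^+\le\gamma b^2(2J\psi+o(1)),\tag{16}$$
$$\Delta Q^-\ge\gamma b^2(2J\psi-o(1))-CxP\qquad\text{if }w\le1.\tag{17}$$

*Proof.* We first solve $(D_hr)v=r$. The equations are
$$v_{j+1}=h_1v_j+h_jv_1+r_j/x,\qquad v_M=r_M/x.$$
The recursion gives $v_j=c_jv_1+O(\sqrt R/x)$, with $c_j=O(1)$ and $c_M\ge h_{M-1}$. By (11), there is a solution with $\|v\|\lesssim x^{-1/M}\sqrt R$. Since $2R=\nabla_hR\cdot v$,
$$\|\nabla R\|^2\ge2\Lambda R,\tag{18}$$
where $\Lambda=\Lambda(\varepsilon)\to\infty$ as $\varepsilon\to0$.

Along the step without the push, the Hessian of $R$ is $O(x^2)$, and $\gamma x^2\le x^{-2}$ by (S4). The push changes each residual by $O(\pi/x)$. Hence
$$R'\le(1-\Lambda\gamma)R+4\gamma b^2\psi^2+C\pi/x.\tag{19}$$
Since $b^2\psi^2\lesssim x^{-a+12\delta}=o(1)$, this gives (15).

Let $Q^+=\frac12(Mx^2-\sum_jjh_j^2)$. Direct differentiation gives
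$$\nabla Q^+\cdot\nabla R=\sum_{j<M}(M-j-1)r_j^2\in[0,2MR].\tag{20}$$
Moreover, $\|y'-y\|^2\lesssim\gamma^2x^2+\pi^2=o(1)(\gamma b^2+x\pi)$, because $a<2$. Therefore
$$\Delta Q^+=\gamma b^2(2J\psi+o(1))-\gamma\nabla Q^+\cdot\nabla R-(M+o(1))x\pi.$$
This proves (16). For (17), take $Q^-=Q^+-2MR/\Lambda$ and use (19). Here $\psi=O(1)$ when $w\le1$, and $x\pi^0=o(1)\gamma b^2$. ∎

### C.2 Upper and Lower Bounds on the Spikes

**Lemma 7.** *With probability tending to one as $c\to0$,*
$$Y_k\le L_k^\delta\ \text{ for all finite }k\le\mathcal T,\qquad\sum_{k<\mathcal T}P_kL_k^{-2\delta}\le1.$$

*Proof.* If $\omega s\le1$, then $|z'|\le(1-s)|z|+s/H$. By (12),
$$Z'\le\big((1-s)Z-\gamma/2\big)_+,\qquad Y'\le(1-0.9s)Y.\tag{21}$$
If $\omega s>1$, then $\omega=W$ and $x\gtrsim L_k$, so $Y'\le2WsY+CL_k^{-2m-1/2}$. Since $1<q<2$ and $\rho W^q=1/100$,
$$\mathbb E[Y_{k+1}^q\mid\mathcal F_k]\le(1-s_k/2)Y_k^q+CL_k^{-(2m+1/2)q}\qquad(k<\mathcal T).$$
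Thus the process
$$L_k^{-\delta}Y_k^q+\frac12\sum_{i<k}L_i^{-\delta}s_iY_i^q+C\sum_{i\ge k}L_i^{-\delta-(2m+1/2)q},$$
stopped at $\mathcal T$, is a nonnegative supermartingale. We have $Y_1=0$ and $\delta+(2m+\frac12)q>2m/\beta$, so its initial value tends to zero with $c$. By the maximal inequality, it stays below any fixed small constant with probability tending to one. This gives $Y_k\le L_k^\delta$. Then $P_k\lesssim s_kY_k^qL_k^\delta$ by (13), and the second claim follows. ∎

Say that time $k$ is *in the zone* if $\gamma_kx_k^{2m}\ge1/8$. Let $n_k=\lceil L_k^{2m+2+a-\delta/4}\rceil$.

**Lemma 8.** *With probability tending to one as $c\to0$, there is no $k$ such that all times in $[k,k+n_k]$ precede $\mathcal T$, lie in the zone, and have $w<0.6$.*

*Proof.* Suppose $k<\mathcal T$ is in the zone. By (14) and (16), the last passage from $x_k/2$ to $x_k$ had duration $\gtrsim L_k^{2+a}$. By (10), $k\gtrsim L_k^{2m+2+a}$. So we need only consider indices with $n_k/k=o(1)$, for which $\gamma_i=(1+o(1))\gamma_k$ on $[k,k+n_k]$.

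Let $\ell$ be the least integer with $(W/20)^\ell\ge L_k^{2m+1/2}$. Cut the interval into groups of $\ell+2$ steps. Call a group successful if its first step gives $|z'|\ge\gamma$ and its remaining $\ell+1$ weights equal $W$. One of the two signs always achieves the first requirement. By (9), a group is therefore successful with conditional probability at least
$$\rho^{\ell+1}/2\gtrsim L_k^{-(2m+2+a-\delta/3)}.$$

Suppose a successful group lies in the zone and precedes $\mathcal T$. Then $s\ge1/9$ throughout, so each step after the first multiplies $|z|$ by at least $W/9-2\ge W/20$. Before the last step, $|z|\ge\sqrt{L_k}/2$. The last push is then at least $mWz^2/(10x)\ge3$, which gives $w>0.6$.

So the event in the statement, for this $k$, requires every group to fail. This has probability at most $\exp(-L_k^{\delta/13})$ for small $c$. The sum over $k$ tends to zero. ∎

### C.3 Invariance of the Valley

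From now on we work on the events of Lemmas 7 and 8.

**Lemma 9.** $\mathcal T=\infty$.

*Proof.* By Lemma 5(1), (12) and (13), each step taken before $\mathcal T$ satisfies $w'\ge-2$ and
$$(w'-0.9)_+\le(w-0.9)_+-\tfrac{\varepsilon\gamma}{50}\mathbf 1_{w>1}+P.$$
Hence, for $k\le\mathcal T$,
$$w_k\le0.9+L_k^{2\delta},\qquad\sum_{i<k}\gamma_i\mathbf 1_{w_i>1}\le50L_k^{2\delta}/\varepsilon.\tag{22}$$

Call a time *calm* if $Y=0$ and $w\le1$. Then $P=0$ at calm times. We claim that
$$k\le\mathcal T\text{ is not calm}\quad\Longrightarrow\quad x_k\gtrsim L_k.\tag{23}$$
The initial time is calm, and steps with $Ws\le1$ preserve calmness. So there is a last $j<k$ with $Ws_j>1$. It satisfies $x_j\gtrsim L_j$, and no time in $(j,k]$ is calm.

By (21), $Z$ vanishes within duration $O(\log L_k)$ after $j$. Together with (22), this gives $t_k-t_j\lesssim L_k^{2\delta}/\varepsilon$. Since $x_j\le x_1+t_j$, we have $t_j\gtrsim L_j$, and so $t_k\gtrsim L_k$ by (10). For small $c$ it follows that $t_j\ge t_k/2$, and hence $L_j\gtrsim L_k$. Finally,
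$$x_k\ge x_j-2(t_k-t_j)-L_k^{2\delta}\gtrsim L_k,$$
which proves (23).

Suppose $\mathcal T<\infty$. We verify all four conditions at time $\mathcal T$, which is a contradiction.

*(S3).* This is immediate at calm times. At other times it follows from (22), (23) and $Y_k\le L_k^\delta$.

*(S2).* By (23) and Lemma 7, $\sum_{k<\mathcal T}P_k/x_k\lesssim L_1^{2\delta-1}$. Since $R=0$ initially, (15) gives $R\le\eta$.

*(S1).* Suppose $x_{\mathcal T}<\bar x(4)$, and let $j$ be the last earlier time with $x_j\ge\bar x(2)$. All times in $(j,\mathcal T)$ are calm by (23), and have $B\ge1.8$ by (11). By Lemma 5(3) and (17), $Q^-$ does not decrease from time $j+1$ to time $\mathcal T$. So $x_{\mathcal T}\ge(1-o(1))\bar x(2)>\bar x(4)$, contrary to our supposition.

*(S4).* Suppose this fails, and let $[k,\mathcal T]$ be the final stay in the zone. By (12), $\gamma_kx_k^{2m}\le1/7$. So $Q^+$ gains $\gtrsim L_k^2$ during the stay. By Lemma 8, at most $n_k$ of its steps precede the first time at which $w\ge0.6$. By (14) and (16), these steps contribute
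$$O(n_k\gamma_kL_k^{-a})=O(L_k^{2-\delta/4}).$$
Afterwards $w$ stays at least $0.6$ by Lemma 5(2), and $Q^+$ decreases. For small $c$, the required gain is impossible. ∎

### C.4 Recurrence and Unboundedness

The constant $c$ is now fixed and small.

**Lemma 10.** $\liminf\|\theta_k\|<\infty$.

*Proof.* By (11) and (S3), it suffices to show that $x_k<x_+$ infinitely often. Suppose instead that $x_k\ge x_+$ for all $k\ge j$. By (S4), (11) and (10),
$$L_k^{-2}\sum_{i=j}^{k-1}\gamma_ib_i^2\gtrsim(t_k-t_j)L_k^{-2-a}\longrightarrow\infty,$$
because $a<a_0$.

If $w_k\ge0.4$ for some $k\ge j$, then by Lemma 5(2) the switch reaches $0.6$ and stays at or above it. By (14) and (16), $Q^+\to-\infty$, which is impossible.

Otherwise $\psi\ge\mu/40$ for all $k\ge j$. Since $\sum_{i<k}x_iP_i\le L_k^{1+2\delta}$, inequality (17) gives $Q_k^-/L_k^2\to\infty$. This contradicts (S4). ∎

**Lemma 11.** *Up to a null set, $\limsup\|\theta_k\|=\infty$.*

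*Proof.* We use the following standard fact, a case of the first theorem of Dereich and Kassing (2021). If the gradient is locally Lipschitz, the noise is unbiased with locally bounded variance, $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$, then $\dot F(\theta_k)\to0$ almost surely on the event that the iterates are bounded.

Suppose the iterates are bounded. By (23), all late times are calm. Every accumulation point is stationary, so it satisfies $z=0$, $\Phi=0$ and $\nabla R=-2b\psi e_b$. By (20) and (18),
$$2Jb^2|\psi|\le2MR\le4Mb^2\psi^2/\Lambda.$$
Since $\psi=O(1)$ and $\Lambda$ is large, $\psi=0$. By Lemma 5(4), we eventually have $\mu/10<B<\mu$, and therefore $x<x_+$. In particular, the iterates eventually remain in
$$\mathcal B=\{0.1<w<0.45,\ \ \bar x(1/20)<x<2x_+\}.$$

Let $j$ be the first time from which they remain in $\mathcal B$. Then $j\ge2$, because $w_1=-1$. By (12) and (23), all times from $j-1$ on are calm, so $x$ moves by at most $2\gamma$ per step. At time $j-1$ we have $B\le0.1$. By Lemma 5(2), (12) and (13), the iterate cannot enter $\mathcal B$ from $w\le0.1$ or from $w\ge0.45$. Two cases remain.

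If $x_{j-1}\ge2x_+$, then (14) and (17) show that, from time $j$ on, $Q^-$ does not decrease while $x\ge x_+$. So $x$ never falls below $x_+$, a contradiction.

If $x_{j-1}\le\bar x(1/20)$, then Lemma 5(3) and (16) show that, from time $j$ on, $Q^+$ decreases while $x\le\bar x(1/20)+2$. So $x$ never exceeds this value, and $B\ge0.02>\mu$ forever. This is again a contradiction. ∎
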